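# Redundancy in Team Learning of Indexed Families: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $n$ machines, $m$ of which must succeed, has success ratio $m/n$. Jain and Sharma showed that, for indexed families learned from positive data with arbitrary grammars as hypotheses, two machines out of four are stronger than one out of two. We determine every inclusion between two teams of the same ratio $\rho$ in this setting.

(a) If $\rho\ge 4/7$, all such teams are equally powerful.

(b) If $\rho=1/2$, there are exactly two levels, given by the parity of $m$.

(c) At every other ratio, an $(m',n')$-team can simulate all $(m,n)$-teams just in case $m$ divides $m'$.

We also find all cutoffs above $4/7$. For computable and for recursively enumerable languages, we settle the redundancy question at all ratios other than the known case $1/2$.

## 1 Introduction

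Several learners working side by side can identify classes of languages that defeat any one learner [3]. It is natural to expect the strength of such a team to depend only on the fraction of its members that must succeed. For learning from positive data this is false: multiplying both the team size and the required number of successes by the same factor can help. The *redundancy* question asks when it does.

Jain and Sharma [9] studied this question for indexed families, with no restriction on the grammars conjectured. Their main theorems give one case in which redundancy helps, and show that $2/3$ is the cutoff above which a team can be aggregated into one machine. This paper provides:

1. a closed-form answer to the redundancy question for indexed families, for all ratios and team sizes;
2. the infinite sequence of cutoffs that follows $2/3$ for indexed families;
3. the corresponding redundancy theorem for computable and r.e. languages.

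Item 1 is the main contribution. Items 1 and 2 also show that indexed families behave differently from r.e. languages, although the two settings agree in the cases treated in [9].

Section 2 contains the definitions and Section 3 reviews earlier work. Sections 4 and 5 state the results. The proofs are in the Appendix.

## 2 Learning by a machine and by a team

Target languages are nonempty r.e. subsets of $N=\{0,1,\dots\}$. A *grammar* is an r.e. index. A *text* for $L$ is an infinite sequence with range $L$. A *machine* is a computable map from finite sequences to grammars.

**Definition 1** [7] A machine *identifies* $L$ if, on every text for $L$, its conjectures converge to a grammar for $L$.

**Definition 2** Let $0<m\le n$. A class $\mathcal L$ belongs to $\mathbf{Team}^m_n\mathbf{TxtEx}$ if there are $n$ machines such that each $L\in\mathcal L$ is identified by at least $m$ of them.

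An *indexed family* is a class $\{L_0,L_1,\dots\}$ of nonempty languages for which $x\in L_i$ is decidable in $x$ and $i$. The collection of these families is $\mathbf{INDEX}$. We abbreviate
$$\mathbf{Team}^m_n=\mathbf{Team}^m_n\mathbf{TxtEx},\qquad \mathbf{Ind}^m_n=\mathbf{Team}^m_n\mathbf{TxtEx}\cap\mathbf{INDEX}.$$
Copying machines shows that $\mathbf{Team}^m_n\subseteq\mathbf{Team}^{km}_{kn}$. The symbol $\subset$ denotes proper inclusion.

## 3 Previous results and related work

For functions, the power of a team depends only on $\lfloor n/m\rfloor$ [12]. For r.e. languages, Jain and Sharma [8] settled the ratio $1/2$. As we recall it, their criterion for $\mathbf{Team}^m_{2m}\subseteq\mathbf{Team}^{m'}_{2m'}$ is that $m$ is odd or divides $m'$; we do not use it. The survey [1] records from their work that there are infinitely many levels at ratio $1/2$ and that $\mathbf{Team}^5_8\ne\mathbf{Team}^2_3$. The ratios $1/k$ with $k>2$ are described in [9] as only partly understood.

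For indexed families, Theorems 14 and 15 of [9] state that
$$\mathbf{Ind}^1_2\subset\mathbf{Ind}^2_4,\qquad \mathbf{Ind}^1_1\subset\mathbf{Ind}^2_3,\qquad \mathbf{Ind}^m_n=\mathbf{Ind}^1_1\ \text{ for } m/n>2/3 .$$
Recent work on list identification [4] requires only one correct guess and does not address redundancy.

We borrow several ideas. Stabilizing sequences go back to [3]. Counting converged machines and taking votes is as in [8, 12]. The marker elements that make a diagonal class an indexed family come from [9]. Reductions to smaller teams appear in [5, 8], and finite combinatorial games for one-shot function learning in [2, 10]. Our game resembles on-line chain partitioning [6].

## 4 Results: Computable languages

**Theorem 1** *Let $m/n=m'/n'=\rho\neq 1/2$. Then $\mathbf{Team}^m_n\subseteq\mathbf{Team}^{m'}_{n'}$ if and only if $m\mid m'$ or $\rho\ge 3/5$. The same holds when both sides are restricted to classes of computable languages.*

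In particular, divisibility is the exact criterion at every ratio $1/k$ with $k>2$.

## 5 Results: Indexed families of computable languages

Our main theorem covers every ratio.

**Theorem 2** *Let $m/n=m'/n'=\rho$. Then $\mathbf{Ind}^m_n\subseteq\mathbf{Ind}^{m'}_{n'}$ if and only if at least one of the following holds:*

*(a) $m\mid m'$;*

*(b) $\rho\ge 4/7$;*

*(c) $\rho=1/2$, and $m$ is odd or $m'$ is even.*

**Corollary 1** *Let $k\ge2$. Then $\mathbf{Ind}^m_n\subset\mathbf{Ind}^{km}_{kn}$, with exactly two exceptions: $m/n\ge4/7$; and $n=2m$ with $m$ even or $k$ odd.*

Thus the separation found in [9] is the only one at ratio $1/2$. By contrast, every other rational ratio below $4/7$ carries a copy of the whole divisibility order.

The next theorem continues the aggregation result of [9]. For $\rho>4/7$, let $\ell(\rho)$ be the number of terms that are at least $\rho$ in the sequence
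$$\tfrac23,\ \tfrac35,\ \tfrac7{12},\ \tfrac{11}{19},\ \dots,\ \tfrac{4k-1}{7k-2},\ \dots$$

**Theorem 3** *If $m/n>4/7$ and $m'/n'>4/7$, then $\mathbf{Ind}^m_n\subseteq\mathbf{Ind}^{m'}_{n'}$ if and only if $\ell(m/n)\le\ell(m'/n')$.*

For example, $\mathbf{Ind}^5_8=\mathbf{Ind}^2_3$, whereas the corresponding equality for r.e. languages fails.

# Appendix

We first analyze a finite game. Strategies for its defender yield simulations, and strategies for its attacker yield diagonalizations. We then prove Theorems 3, 2 and 1.

## Notation

We may assume that machines are total, and we fix a recursive enumeration of total machines that matches the power of every machine [11]. An *$r$-set* is a set with $r$ elements. A grammar is *right* for $L$ if it generates $L$, and *wrong* otherwise.

A sequence $\sigma$ *stabilizes* $\mathbf M$ on $L$ if $\mathrm{content}(\sigma)\subseteq L$ and $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ for all sequences $\tau$ from $L$. If $\mathbf M$ identifies $L$, every sequence from $L$ extends to a stabilizing one, and the conjecture on any stabilizing sequence is right [3]. Hence finitely many machines that identify $L$ have a common stabilizing sequence.

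## A pebble game

There are $s$ *pebbles* and $s'$ *tokens*. Each token has a *support*, initially the set of all pebbles. There are two kinds of moves.

* **Simple move of type $(y,f)$**, where $y,f\ge1$. The attacker names a $y$-set $P$ of pebbles. The defender chooses $f$ tokens whose supports meet $P$. Their supports become $P$.
* **Double move of type $(a,b)$.** The attacker names nonempty sets $P_0\subseteq P$ with $|P|+|P_0|=a$. The defender chooses $k$ tokens whose supports meet $P$, and $k_0$ among these, with $k+k_0\ge b$. The $k_0$ tokens get support $P_0$, and the other chosen tokens get support $P$.

In both cases, each unchosen support $D$ that meets $P$ becomes $D\cup P$. The attacker wins if the defender cannot reply. There are finitely many positions, so one player has a winning strategy given by a finite table.

When the defender wins, call a reachable position *safe* if he can reply forever from it. We assume that he always moves to a safe position. Let $\nu(W)$ be the number of tokens whose support is contained in $W$.

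Let $G(s,r;s',r')$ be the game that has only simple moves of type $(r,r')$.

**Lemma 1** *Put $\theta=r'/r$. The following hold for $G(s,r;s',r')$.*

*(a) If $s'<\lfloor s/r\rfloor r'$, the attacker wins. For $s<2r$ the converse holds.*

*(b) Let $2r\le s<3r$, $d=3r-s$ and $d'=3r'-s'>0$. The defender wins if and only if $\lfloor r/d\rfloor d'\le r'$.*

*(c) The defender wins $G(3r,r;3,1)$.*

*(d) If $s>3r$, $s'\le\theta s$ and the defender wins, then $s'=\theta s$ and $\theta$ is an integer.*

**Proof.** *Part (a).* A succession of pairwise disjoint moves needs distinct tokens. If $s<2r$, any two moves meet, so the same $r'$ tokens can always reply.

*Inequalities.* Suppose the defender wins, and put $e(W)=\nu(W)-\theta|W|$. After a move $P$ we have $e(P)\ge0$. If $P$ misses $W$, then $e(W)$ and $e(W\cup P)$ are at least the old $e(W)$. If $U,V$ are disjoint and $P\subseteq U\cup V$, then
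$$e_{\rm new}(U\cup P)+e_{\rm new}(V\cup P)\ge e_{\rm old}(U)+e_{\rm old}(V).\tag{1}$$
Indeed, a token counted on the right is counted there once, and at least once on the left. The $r'$ chosen tokens are counted twice on the left, while the sum of the sizes grows by $r$.

Let $E(w)$ be the maximum of $e(W)$ over safe positions and $w$-sets $W$. Playing an $r$-set $Z$ outside $W$ gives
$$E(w)\le E(w+r)\qquad(w\le s-r).\tag{2}$$
Playing next a set with $b$ pebbles in $W$ and $r-b$ in $Z$ gives
$$E(w)\le E(w+r-b)+E(r+b)\qquad(r\le w\le s-r,\ 0\le b\le r).\tag{3}$$

*Part (d).* Let $\varepsilon=\theta s-s'\ge0$. Choose $\delta\in\{1,\dots,r\}$ with $\delta\equiv s \pmod r$, so that $s\ge3r+\delta$. By (2), $E(w)\le-\varepsilon$ whenever $w\equiv\delta\pmod r$. Taking $b=w-r-\delta$ in (3) gives
$$E(w)\le E(w-\delta)-\varepsilon\qquad(r+\delta\le w\le2r+\delta).\tag{4}$$
Identify $J=\{r,\dots,2r-1\}$ with the residues modulo $r$. By (4), preceded by (2) when $w<r+\delta$, subtracting $\delta$ modulo $r$ raises $E$ on $J$ by at least $\varepsilon$. Hence $\varepsilon=0$, and $E$ is constant on each orbit of this rotation.

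Let $\mu=\max_J E$. We obtain three facts:

* $\mu=E(r+u)$ for some $u$ with $0\le u<\delta$;
* $E(w)\le\mu$ for $r\le w<2r+\delta$;
* $E(2r)\le E(2r-\delta)\le0$.

Suppose $\theta$ is not an integer. Take a safe position with $|U|=r+u$ and $e(U)=\mu$. Outside $U$, play disjoint $r$-sets $Z_1,Z_2$, and then a set $P\subseteq Z_1\cup Z_2$ with exactly one pebble in $Z_2$. The sets $Z_1\cup P$ and $Z_2\cup P$ have sizes $r+1$ and $2r-1$, so their $e$-values are not integers. By (1), one of them, say $V$, has $e(V)>0$.

Now play a set $P'$ with $u$ pebbles in $U$ and $r-u$ in $V$. Since $|U\cup P'|=2r$, (1) gives $e(V\cup P')>\mu$. But $r\le|V\cup P'|<2r+\delta$, a contradiction.

*Part (b), necessity.* Put $\kappa=\lfloor r/d\rfloor$ and $\Phi(w)=E(w)+\theta w$. The function $\Phi$ is nondecreasing, and $\Phi(r)\ge r'$. By (2), $\Phi(2r-d)\le2r'-d'$. So (3) with $b=r-d$ gives $\Phi(w+d)\ge\Phi(w)+d'$ for $r\le w\le2r-d$. Hence
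$$r'+(\kappa-1)d'\le\Phi(r+(\kappa-1)d)\le2r'-d',$$
that is, $\kappa d'\le r'$.

*Part (b), sufficiency.* On $[0,r]$, the function $\psi(x)=\lfloor x/d\rfloor d'$ is nondecreasing, superadditive and at most $r'$. After the first move the defender maintains an $r$-set $Q$ with a *bunch* of $r'$ tokens of support $Q$. He may also have an $r$-set $Z$, disjoint from $Q$, with a bunch of its own. The invariants are:

* every token outside the $Z$-bunch has a support that contains $Q$, and that contains or misses $Z$;
* $\nu(W)\le2r'-\psi(2r-|W|)$ whenever $Q\subseteq W$ and $|W|\le2r-d$.

They hold after the first move. Each reply below preserves the first invariant by the update rule, so we check the second. Note that $W$ cannot contain two disjoint $r$-sets. Let $P$ be the next move.

*Case 1: $P$ misses $Q$.* If $Z$ exists, it meets $P$ because $s<3r$, and its bunch replies. Otherwise, the second invariant for the complement of $P$ shows that at least $r'$ supports meet $P$, and any $r'$ of these tokens reply. The new $Z$ is $P$. No relevant $\nu(W)$ increases.

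*Case 2: $P$ meets $Q$, and $Z$ is absent or misses $P$.* The $Q$-bunch replies, and the new $Q$ is $P$. If $W\supseteq P$ contains the old $Q$, then $\nu(W)$ does not increase. Otherwise $\nu(W)=r'$.

*Case 3: $P$ meets both.* Put $z=|P\cap Z|$. Choose $\psi(z)$ tokens from the $Z$-bunch and $r'-\psi(z)$ from the $Q$-bunch. The new $Q$ is $P$, and $Z$ is dropped. Consider $W\supseteq P$, and let $Q,Z$ denote the old sets.

If $W$ contains neither, then $\nu(W)=r'$. If $W\supseteq Z$, then $\nu(W)=2r'-\psi(z)$ and $2r-|W|\le z$. If $W\supseteq Q$, then
$$\nu(W)\le\psi(z)+\nu_{\rm old}(W\setminus Z)\le\psi(z)+2r'-\psi(2r-|W|+z)\le2r'-\psi(2r-|W|).$$

*Part (c).* The defender maintains two invariants: (i) the supports together cover more than $2r$ pebbles; (ii) supports of size $r$ are pairwise disjoint.

If a support equals the move $P$, he chooses its token. Otherwise every choice preserves (ii), and he needs $P$ and the two unchosen supports to cover more than $2r$ pebbles. By (i), some support meets $P$.

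* If exactly one does, the other two cover more than $r$ pebbles outside $P$, by (ii).
* If exactly two do, then $P$ and the third support cover at least $2r$ pebbles. If both choices failed, all supports would lie within $2r$ pebbles, contrary to (i).
* If all three do and one is contained in another, he chooses the contained one.
* Otherwise the support $D_1$ of the last chosen token misses both $D_2$ and $D_3$. If $|D_2|>r$ he chooses token 3, and if $|D_3|>r$ he chooses token 2. If neither holds, the supports are three disjoint $r$-sets and any choice works. ∎

## Tools for simulation

**Lemma 2** *Suppose the defender wins $G(s,r;s',r')$. From grammars for $V_1,\dots,V_s$ one can compute grammars for $X_1,\dots,X_{s'}$ with the following properties, where $L$ is any set and $g$ is the number of its occurrences among the $V$'s.*

*(a) If $g\ge r$, then $L$ occurs at least $r'$ times among the $X$'s.*

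*(b) If $g\ge2r$, then $L$ occurs more than $r'$ times among the $X$'s.*

*(c) If $g>s-r$, then every $X_j$ contains $L$. If also $g\ge r$, then every $X_j$ equals $L$.*

**Proof.** Treat the $V$'s as pebbles and the $X$'s as tokens. For an $r$-set $P$, let $c(P)$ be the number of times $P$ has been played from the current position. At stage $t$, call $P$ *ready* if every $V_l$ with $l\in P$ has enumerated, within $t$ steps,

* everything enumerated in $c(P)$ steps by any $V_k$ with $k\in P$, and
* the current contents of every token whose support meets $P$.

If some set is ready, play one with least $c(P)$. The tokens chosen by the defender receive what the $V_l$, $l\in P$, have so far enumerated in common. At all times, the contents of a token lie in each pebble of its support.

Let $G=\{l:V_l=L\}$ have at least $r$ elements. A set played infinitely often consists of equal $V$'s. So eventually every move lies in $G$ or misses $G$. Call a token *active* if it is chosen infinitely often for subsets of $G$. Active tokens enumerate exactly $L$.

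A token chosen for a late move outside $G$ has a support that misses $G$ forever after. So in any position that is current infinitely often, the inactive tokens whose supports meet $G$ eventually have fixed finite contents, included in $L$.

In such a position, every $r$-set $P\subseteq G$ meets an active support. Otherwise $P$ could be played only finitely often from that position. It would then be ready at every late visit, and the rule of least $c(P)$ would play it again.

Hence subsets of $G$ are played infinitely often, and at least $r'$ tokens are active. If exactly $r'$ are, then after each late move in $G$ they share one $r$-set as support. This forces $|G|<2r$. We have proved (a) and (b).

Finally, add to every $X_j$ all numbers that lie in more than $s-r$ of the $V$'s. If $g\ge r$, these numbers belong to $L$, so (a) and (b) survive. If $g>s-r$, they include $L$, and every move meets $G$. This gives (c). ∎

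**Lemma 3** *Suppose the defender wins $G(m-r,r;s',r')$. From a decision procedure for $A$ and grammars for $R_1,\dots,R_m$, one can compute a* compressed list *of $r'+s'$ grammars. If at least $r$ of the $R$'s equal $A$, and $L\subseteq A$ occurs $g$ times among them, then:*

*(a) if $g\ge r$, at least $r'$ entries are right for $L$;*

*(b) if $g>m-r$, all entries are right for $L$;*

*(c) if $m=4r$, $(s',r')=(3,1)$ and $g\ge jr$ with $j\in\{2,3\}$, at least $j$ entries are right for $L$.*

**Proof.** For $i=0,1,\dots$, wait for an $r$-set $T_i$ of positions $e$ such that $R_e\supseteq A\cap[0,i]$. Attach sets $V_1,\dots,V_{m-r}$ bijectively to the positions outside $T_i$. In doing so, move only the sets attached to $T_i\setminus T_{i-1}$, and move them to $T_{i-1}\setminus T_i$. The set attached to $e$ then receives the elements of $A\cap[0,i]$ that $R_e$ enumerates in $i$ steps.

The contents of a set always lie in the $R_e$ to which it is attached. A position with $R_e\not\supseteq A$ eventually keeps one set, which then equals $R_e\cap A$. All the other sets equal $A$. So the $V$'s form the list $(R_e\cap A)_e$ with $r$ copies of $A$ deleted.

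Apply Lemma 2, and output $r'$ copies of $A$ together with the sets $X_j\cap A$. The assertions follow by considering $L=A$ and $L\ne A$ separately. In (b), necessarily $L=A$. ∎

Now fix an indexed family $\mathcal L=\{L_i\}$ and a team $\mathbf M_1,\dots,\mathbf M_n$ witnessing $\mathcal L\in\mathbf{Ind}^m_n$.

Suppose a property of a finite object $c$ and the target $L$ can be decided in the limit from any text for $L$. Then a machine can converge to the least $c$ with that property, provided one exists. This applies to Boolean combinations of $\Sigma_1$ statements and statements of the forms $x\in L$ and $L\subseteq L_i$.

**Definition 3** A *lock of size $k$* is a triple $(i,\sigma,S)$ such that $|S|=k$ and $\sigma$ stabilizes each $\mathbf M_j$, $j\in S$, on $L_i$. Its *top* is $L_i$, and its *grammars* are the $\mathbf M_j(\sigma)$, $j\in S$. It *covers* a set $L$ if $\mathrm{content}(\sigma)\subseteq L\subseteq L_i$. A lock *refines* another if it includes the other's machines, with the same grammars.

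If a lock covers $L\in\mathcal L$, then at most $n-m$ of its grammars are wrong for $L$.

The *root* of $L$ is the least lock of size $m$ that covers $L$. All simulating machines first find the root in the limit, so we treat it as given. Write $A$ for its top and $R_1,\dots,R_m$ for the languages of its grammars. For a set $H$ of positions in a lock, $I_H$ is the intersection of their languages.

Suppose $w$ root grammars are wrong for $L$. Then at least $w$ machines outside the root identify $L$. Extending the root's sequence therefore gives:

> **(E)** There is a lock of size $m+w$ with top $L$ that refines the root. Its sequence can be made to contain any given finite subset of $L$.

A *vote certificate* for $L$ consists of a lock of size $k$ that covers $L$, together with $w$ of its grammars and points at which they differ from $L$, where $k+w>2(n-m)$. A strict majority of the other $k-w$ grammars are then right. So their majority vote enumerates $L$.

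The *voting machine* outputs this vote for the least certificate. It identifies every $L\in\mathcal L$ that has a certificate. By (E):

> **(V)** If more than $n-3m/2$ root grammars are wrong for $L$, then $L$ has a vote certificate.

## Tools for diagonalization

Fix $m,m'\ge1$.

**Definition 4** A *trap of size $n\ge m$* has $n$ *members*: $m$ grammars and $n-m$ machines. It also has uniformly decidable nonempty languages $K_0,K_1,\dots$ and an r.e. set of *cancelled* indices. On each uncancelled $K_i$, at least $m$ members must succeed, that is, generate or identify it.

The trap *catches* a team if some uncancelled $K_i$ is identified by fewer than $m'$ machines of that team. We write $n\rhd n'$ if, from any $n'$ total machines, one can compute a trap of size $n$ that catches them.

Padding a team shows that $n\rhd n'$ persists when $n'$ is decreased. If $n'<m'$, then $n\rhd n'$ by the *trivial trap*, whose languages and conjectures are all $N$.

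Let $\gamma$ be a computable injection whose range is decidable and misses $\mathrm{content}(\sigma)$. The *pullback* of $\mathbf M$ along $(\sigma,\gamma)$ runs $\mathbf M$ on $\sigma$ followed by the $\gamma$-image of its input, and conjectures the $\gamma$-preimage of the result. It identifies $K$ whenever $\mathbf M$ identifies $\mathrm{content}(\sigma)\cup\gamma(K)$.

**Lemma 4** *If $n\rhd n'$, then $\mathbf{Ind}^m_n\not\subseteq\mathbf{Team}^{m'}_{n'}$.*

**Proof.** Pull the $a$-th team of $n'$ machines back along the empty sequence and $x\mapsto\langle0,a,x\rangle$. Compute a trap, with languages $K^a_i$, that catches the result. Put
$$L_{a,i}=\{\langle0,a,x\rangle:x\in K^a_i\}\cup\{\langle1,a,\langle i,t\rangle\rangle: i\text{ is first cancelled at step }t\}.$$
These languages form an indexed family, on which every team of $n'$ machines fails.

Our team reads $a$ from the data and imitates the members of the $a$-th trap. If a marker $\langle1,a,\langle i,t\rangle\rangle$ appears, all its machines switch to a grammar for $L_{a,i}$. ∎

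Let $n\ge m$ and $n'\ge m'$. The following move types are *admissible*:

* the simple type $(y,f)$, provided $n-m+y\ge m$ and $(n-m+y)\rhd(n'-m'+f-1)$;
* the double type $(m-2p,\ m'-2p')$, provided $p=n-2m\ge1$ and $p'=n'-2m'\ge0$.

**Lemma 5** *Put $t=\max(0,2m-n)$ and $t'=\max(0,2m'-n')$. If the attacker wins with $m-t$ pebbles, $m'-t'$ tokens and finitely many admissible types, then $n\rhd n'$.*

**Proof.** Call the $n'$ given machines *opponents*. Reserve $t$ grammars of the trap to enumerate $N$. The other $m-t$ grammars are the pebbles. A number is *fresh* if it exceeds everything so far chosen by the construction or enumerated by a pebble. The language $N$ belongs to the trap and is never cancelled.

*Attempts.* List all pairs $(\sigma,S)$ in which $S$ is a set of $m'$ opponents. Attempt $c$ treats the $c$-th pair. It begins by giving every pebble $[0,c]$, $\mathrm{content}(\sigma)$ and the current contents of all pebbles. It is aborted, and attempt $c+1$ begins, as soon as a parallel search finds that $\sigma$ does not stabilize all of $S$ on $N$.

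The attempt picks a fresh $z$, which no pebble enumerates during this attempt. It waits until $t'$ of the conjectures of $S$ on $\sigma$ enumerate $z$. The remaining $m'-t'$ conjectures are the tokens. The attempt then follows the attacker's strategy from the initial position.

*Opening a move $P$.* Pick a fresh *tag* $x$. Let $Y$ consist of $x$ and the current contents of the pebbles in $P$, and give $Y$ to each of these pebbles. Pick a fresh $q$, and put $B=Y\cup[q,\infty)$.

A *follower* is a token that enumerates $x$ and whose support meets $P$.

Each move introduces languages between $Y$ and $B$. They are cancelled if the move ends or the attempt is aborted. Each move also specifies $n-m$ *helpers*.

*A simple move of type $(y,f)$.* Put $\gamma(v)=q+v$, and extend $\sigma$ to a sequence $\sigma'$ with content $Y$. Form a team of $n'-m'+f-1$ machines. It contains the pullbacks along $(\sigma',\gamma)$ of the opponents outside $S$, and $f-1$ constant machines. The $j$-th constant machine outputs a grammar that waits until a $j$-th follower is found, and then enumerates the $\gamma$-preimage of that follower.

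Compute a trap of size $n-m+y$ that catches this team. Translate its languages and members by $K\mapsto Y\cup\gamma(K)$, and introduce these languages with their cancellations. During the move, the pebbles of $P$ copy $y$ of its grammars. Its other members are the helpers. The move ends when $f$ followers are found. These are the defender's reply.

*A double move $(P,P_0)$.* Introduce $B$. Let $k$ be the number of followers found so far. List, each infinitely often, the pairs $(\tau,S')$ in which $\tau$ is a sequence from $B$ and $S'$ is a set of opponents outside $S$. *Trial* $a$ treats the $a$-th pair as follows.

1. Let $F$ consist of the contents of the pebbles of $P$, $\mathrm{content}(\tau)$ and $B\cap[0,a]$. Give $F$ to every pebble of $P$.
2. Give a fresh tag $x_0$ to the pebbles of $P_0$. Introduce $C=F\cup\{x_0\}$.
3. If $|S'|<m'-k$, end the trial at once. Otherwise end it when $\tau$ is found not to stabilize all of $S'$ on $B$. On ending it, cancel $C$ and start the next trial.

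Let $k_0$ count the followers found to contain the current $x_0$. The move ends as soon as $k+k_0\ge m'-2p'$. These followers are the defender's reply.

Put $r=p+|P_0|$. Of the $m+p$ helpers, $r$ output a grammar for $B$, and $p$ output the grammar of a fixed pebble of $P_0$. The other $m-r$ conjecture the current $C$ while the data lie in $C$, and conjecture $B$ otherwise.

*The trap's machines.* On an input of length $u$, they run the construction for $u$ steps. If a move is in progress and the current $z$ has not appeared in the input, they imitate the helpers of that move. Otherwise they output a fixed grammar for $N$.

Every language is introduced with a decision procedure. We index the languages by their stage of introduction, and let unused indices denote $N$. This makes them uniformly decidable.

*Verification.* If all attempts are aborted, only $N$ is uncancelled, and all $m$ grammars generate it. No $m'$ opponents have a common stabilizing sequence on $N$, so the opponents are caught.

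Otherwise there is a last attempt, and $t+n-m\ge m$ members succeed on $N$. If its initial wait never ends, at most $(t'-1)+(n'-m')<m'$ opponents identify $N$. If the wait ends, some move lasts forever, because completed moves give legal replies to a winning strategy. Consider that move.

By induction over the earlier moves, each token chosen so far contains a tag held by exactly the pebbles of its support. So a token whose support misses $P$ contains a number outside $B$. The $t'$ conjectures that contain $z$ do so too. Consequently, an opponent in $S$ identifies a language between $Y$ and $B$ only if its conjecture on $\sigma$ is a follower that generates that language.

If the move is simple, it has fewer than $f$ followers. Distinct opponents that identify $Y\cup\gamma(K)$ therefore give distinct members of the smaller team that identify $K$. So the opponents are caught. Our members succeed as those of the smaller trap do.

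If the move is double, let $k$ have its final value. There are two cases.

*There are infinitely many trials.* Every $C$ is cancelled, and the pebbles of $P$ generate $B$. So $|P|+r+p=m$ members succeed on $B$. Fewer than $m'-k$ opponents outside $S$ identify $B$, for otherwise a late trial would last forever. Hence fewer than $m'$ opponents identify $B$.

*There is a last trial.* Then $r+(m-r)=m$ members succeed on $B$, and $|P_0|+p+(m-r)=m$ succeed on $C$. An opponent in $S\cup S'$ identifies at most one of $B$ and $C$. Both languages contain $x_0$, so at most $k_0$ opponents in $S$ identify either. The opponents' successes on $B$ and $C$ together number at most
$$k_0+2(m'+p')-|S'|\le k_0+k+m'+2p'<2m'.$$
So one of these two languages catches them. ∎

Suppose $m\le n<2m$ and $m'\le n'<2m'$. The trivial trap makes the type $(2m-n,\,2m'-n')$ admissible. Lemma 5 then gives:

> **(D)** If the attacker wins $G(n-m,\,2m-n;\ n'-m',\,2m'-n')$, then $n\rhd n'$.

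## Proof of Theorem 3

Put $r=2m-n$ and $s=n-m$, so that $s<3r$. Define $r'$ and $s'$ likewise. Then
$$\ell(m/n)=\begin{cases}0&\text{if } s<r,\\ 1&\text{if } r\le s<2r,\\ 1+\lfloor r/(3r-s)\rfloor&\text{if } s\ge2r.\end{cases}$$
By Lemma 1(a) and (b), the defender wins $G(s,r;s',r')$ just in case $\ell(m/n)\le\ell(m'/n')$. If the attacker wins, (D) and Lemma 4 give the noninclusion.

If the defender wins, let $m'=r'+s'$ machines output the compressed list of the root. Let the other $n'-m'$ machines be voting machines.

If fewer than $r$ root grammars are wrong for the target, the first $m'$ machines succeed by Lemma 3(b). Otherwise the voting machines succeed by (V), since $r>n-3m/2$. At least $r$ root grammars are right, so Lemma 3(a) supplies $r'$ further successes. The total is $n'-m'+r'=m'$. ∎

## Proof of Theorem 2

Copying machines handles $m\mid m'$, and Theorem 3 handles $\rho>4/7$. Three claims cover the remaining cases. In the first two, $L$ is the target and $G$ is the set of root positions that are right for $L$.

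Both of these claims search for a finite object with a $\Sigma_2$ property. Adjoining the existential witness gives a list of *candidates* $c=0,1,\dots$, with an r.e. set of *refuted* ones. The unrefuted candidates name exactly the objects with the property. The construction runs in phases, and phase $c$ ends when $c$ is refuted. So some phase is permanent just in case such an object exists.

**Claim 1** $\mathbf{Ind}^{4r}_{7r}\subseteq\mathbf{Ind}^4_7$.

**Proof.** A *plan* consists of a $3r$-set $H$ of root positions and a lock of size $5r$ that refines the root, such that this lock covers $R_e$ exactly when $e\in H$. This is a $\Sigma_2$ property. If $|G|=3r$, a plan exists by (E): put into the sequence a point of $L\setminus R_e$ for each $R_e\subset L$.

Let $B$ be the top of a plan. Each member of $\mathcal L$ covered by the plan has at least $2r$ right grammars among the $4r$ positions that are in $H$ or new. So it has at least $r$ right grammars in $H$. If it differs from $B$, then it and $B$ use up these $4r$ positions, and it equals $I_H$.

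We enumerate sets $U_1,\dots,U_{4r}$, attached bijectively to the root positions. Between phases, the contents of each set lie in the $R_e$ to which it is attached.

Phase $c$, with proposed $H$ and $B$, first gives each set $c$ steps of its $R_e$. Let $F$ be the union of the resulting contents of the sets attached to $H$. Until $c$ is refuted, do the following in parallel.

* The sets attached outside $H$ copy their $R_e$. Those attached to $H$ copy $I_H$.
* For $i=0,1,\dots$ in turn, search for an $r$-set $T_i\subseteq H$ with $F\cup(B\cap[0,i])\subseteq I_{T_i}$. When it is found, give $B\cap[0,i]$ to the sets attached to $T_0$.

On refutation, if $T_i$ is the last set found, exchange the attachments of $T_0\setminus T_i$ with those of $T_i\setminus T_0$. This restores the invariant.

Suppose no phase is permanent. Two positions exchanged in phase $c$ contain the first $c$ steps of each other's languages. So eventually only positions with equal languages are exchanged. The $U$'s are then a permutation of the $R$'s.

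Suppose a phase is permanent. The sets outside $H$ equal their $R_e$, and the sets on $T_0$ equal $B$. If $I_H\neq B$, every position in $H$ with $R_e=I_H$ lies outside $T_0$, and its set equals $I_H$. If $F\subseteq I_H$, all $2r$ sets on $H\setminus T_0$ equal $I_H$.

In either case, each member of $\mathcal L$ covered by the root occurs at least $r$ times among the $U$'s. In particular $A$ does.

Let four machines output the compressed list of the $U$'s, using Lemma 1(c). Let two more be voting machines. The seventh converges to the least certificate of either of two kinds:

* a vote certificate, for which it outputs the vote;
* a permanent phase whose plan covers $L$ and for which $F\subseteq I_H$; here it outputs $B$.

If $|G|>3r$, no plan exists. The first four machines then succeed by Lemma 3(b).

Suppose $|G|\le3r$ and $L$ has no vote certificate. By (V), $|G|=3r$, so some phase is permanent. Its set $H$ meets $G$. Hence its plan covers $L$, and $H=G$. Thus $B=I_H=L$ and $F\subseteq I_H$. The seventh machine succeeds. Since $L$ occurs $3r$ times among the $U$'s, so do three of the first four.

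Finally, suppose $L$ has a vote certificate. Both voting machines succeed, and so does one of the first four. If the seventh fails, it has chosen a certificate of the second kind with $B\ne L$. Then $L=I_H$ occurs $2r$ times among the $U$'s, and two of the first four succeed. □

**Claim 2** *If $m$ is odd, then $\mathbf{Ind}^m_{2m}=\mathbf{Ind}^1_2$. If $m$ is even, then $\mathbf{Ind}^m_{2m}=\mathbf{Ind}^2_4$.*

**Proof.** The inclusions from right to left come from copying. The odd case is due to [8]. It also follows from (V), using the majority vote of the root and the voting machine.

Let $m=2h$. Call an $h$-set of root positions a *half*. It has type 0 if it contains position 1, and type 1 otherwise. Any two halves of the same type meet. Let $Y_b$ be the union of the sets $I_H$ over all halves $H$ of type $b$ and all $(h+1)$-sets $H$. Then $Y_b=L$ if $|G|>h$, and also if $G$ is a half of type $b$.

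We search for a partition into halves $H_0,H_1$, of types 0 and 1, such that no language occurs in both halves. This is a $\Sigma_2$ property.

We enumerate sets $X_b\subseteq Y_b$ for $b=0,1$. Phase $c$ first gives $X_b$ the first $c$ steps of $Y_b$. Call the resulting contents $F_b$. Then $X_b$ copies $I_{H_b}$ until the phase ends.

Two machines output $X_0$ and $X_1$. The third is the voting machine. The fourth converges to the least certificate of either of two kinds. For a vote certificate it outputs the vote. A certificate of the second kind consists of:

* a permanent phase and one of its halves $H=H_b$ with $F_b\subseteq I_H$, so that $X_b=I_H$;
* a lock of size $3h$ that refines the root and covers $L$; call its top $B$ and its set of new positions $H'$;
* for each root position outside $H$, points at which its language differs from $L$ and from $B$.

For such a certificate, the fourth machine outputs a grammar for
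$$X=B\cap\bigcup\{I_T:\ T\subseteq H\cup H',\ |T|=h,\ T\ne H\}.$$

We check that $I_H=L$ or $X=L$. Each of $L$ and $B$ has at least $h$ right grammars in $H\cup H'$. If $B=L$, some $h$-set $T$ has $I_T=L$, which suffices. If $B\ne L$, exactly $h$ positions give $L$, and the others give $B\supset L$. If one of the former lies in $H$, then $I_H=L$. Otherwise they form $H'$. Then every $T\neq H$ meets $H'$, and $X=L$.

If $|G|>h$, no phase is permanent, and $X_0=X_1=L$.

Otherwise a certificate exists. For $|G|<h$ this is (V). For $|G|=h$, the only valid partition consists of $G$ and its complement, and we have $F_b\subseteq Y_b=I_G$ for the type $b$ of $G$. The lock is supplied by (E).

If the least certificate is a vote certificate, the third and fourth machines succeed. Suppose it is of the second kind, so that $X_b$ or $X$ equals $L$. If $L$ also has a vote certificate, the voting machine gives a second success. If it has none, all grammars in $H\cup H'$ are right, because $h+1$ wrong grammars in a lock of size $3h$ would form one. Then $X_b=X=L$. □

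Together with $\mathbf{Ind}^1_2\subset\mathbf{Ind}^2_4$ [9, Theorem 14], Claim 2 settles $\rho=1/2$.

It remains to prove the noninclusions. Assume that $\lambda=m'/m$ is not an integer, so that $m\ge2$. We now let $n$ and $n'$ vary. Call $n$ *tight* if $n\rhd n'$ for all $n'<\lambda n$, and *strict* if $n\rhd n'$ for all $n'\le\lambda n$. By Lemma 4, the following claim completes the proof.

**Claim 3** *Every $n>7m/4$ other than $2m$ is strict.*

**Proof.** *Step 1: $n\le2m$.* Let $m<n<2m$ and $m'\le n'\le\lambda n$. Put $r=2m-n$, $s=n-m$, $r'=2m'-n'$, $s'=n'-m'$ and $\theta=r'/r$. Then $s'\le\theta s$. Equality holds only if $n'=\lambda n$, and in that case $\theta=\lambda$. From (D) and Lemma 1 we obtain:

* if $s>3r$, that is, if $n>7m/4$, then $n$ is strict, by part (d);
* if $s=3r$ or $s=r$, then $n$ is tight, by part (a);
* if $s=3r-1$, then $n$ is tight, by part (b), since $d=1$ and $s'<\theta s$ gives $d'>r'/r$.

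The size $2m$ is tight as well. Use the trap whose languages are $N$ and the nonempty finite sets, with $m$ grammars for $N$ and $m$ learners of finite sets. If $m'$ opponents identify $N$, they all fail on the content of a nonempty common stabilizing sequence. Fewer than $m'$ opponents remain when $n'<2m'$.

So every integer in $[2m-(m+1)/4,\ 2m]$ is tight, and so is $3m/2$ when $m$ is even.

Now let $n=2m+p$ with $p\ge1$. We argue by induction on $p$. It suffices to treat $n'=\lfloor\lambda n\rfloor=2m'+p'$, where $0\le p'\le\lambda p$. By Lemma 5, we need the attacker to win with $m$ pebbles and $m'$ tokens. By the definitions,

* the type $(y,\lceil\lambda y\rceil)$ is admissible if $n-m+y$ is tight;
* the type $(y,\lfloor\lambda y\rfloor+1)$ is admissible if $n-m+y$ is strict.

*Step 2: $p<m/4$.* Allow these simple moves and the double move, and suppose the defender wins. Let $E(w)$ be the maximum of $\nu(W)-\lambda|W|$ over safe positions and $w$-sets $W$.

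Let $|W|=p+x$ with $0\le x\le m/4$. Its complement has $y=m-p-x$ pebbles, and $n-m+y=2m-x$ is tight. So at least $\lambda y$ supports meet the complement. Hence $E(p+x)\le0$.

Next let $|W|=w$ with $2p<w\le m/2+p$. Play the double move in which $P$ is the complement of $W$ and $|P_0|=w-2p$. The reply has $k\le m'-\nu(W)$, so $k_0\ge\nu(W)-2\lambda p$. Hence $E(w)\le E(w-2p)$.

If $0\le x\le m/2-2p+1$, the remainder of $x$ modulo $2p$ is at most $(x+2p-1)/2\le m/4$. The last two paragraphs therefore give
$$E(w)\le0\qquad(p\le w\le m/2-p+1).$$

Let $y$ be an integer with $|y-(m/2-p)|\le1$. Both $y$ and $m-2p-y$ lie in this range, because $m>4p$. Play the double move with these two sizes. The reply satisfies
$$k\le\lambda|P|,\qquad k_0\le\lambda|P_0|,\qquad k+k_0\ge m'-2p'\ge\lambda(|P|+|P_0|).$$
So equality holds throughout, and $\lambda y$ is an integer. There are two consecutive such $y$, so $\lambda$ is an integer. This is a contradiction.

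*Step 3: $p\ge m/4$.* By Step 1 and the induction hypothesis, all integers from $2m-(m+1)/4$ to $n-1$ are tight. Those above $2m$ are strict.

* Suppose $m$ is odd. Then $p\ge(m+1)/4$, so $n-m+y$ is tight for both $y=(m\pm1)/2$. The two values $\lambda y$ are not both integers. Two disjoint moves of these sizes therefore need more than $m'$ tokens.
* Suppose $m=2$. Then $n-1$ is tight, and the two singletons need $2\lceil\lambda\rceil>m'$ tokens.
* Suppose $m=2h\ge4$ and $p\ge h$. Then $n-m+y$ is tight for $y=h-1$ and strict for $y=h+1$. Again two disjoint moves need more than $m'$ tokens.
* Suppose $m=2h$ and $p<h$. Put $y=h-p$. Then $n-m+y=3m/2$ is tight, and $m\ge4y$. The attacker wins $G(m,y;m',\lceil\lambda y\rceil)$ by Lemma 1(d). □

This proves Theorem 2. ∎

## Proof of Theorem 1

Copying handles $m\mid m'$. For $\rho<1/2$, the noninclusions follow from Theorem 2. For $\rho>1/2$, put $r=2m-n$ and $r'=2m'-n'$, so that $r'/r=m'/m$.

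*Let $1/2<\rho<3/5$ and $m\nmid m'$.* Then $m>3r$, and the attacker wins $G(m,r;m',r')$ by Lemma 1(d). Run the construction of Lemma 5 with $t=t'=0$, using simple moves of type $(r,r')$ and trivial traps.

If all attempts are aborted, keep only the language $N$. Otherwise keep only the language $B$ of the permanent move. The reserved grammars were needed only to learn $N$ in the latter case. So $m$ members succeed on the language kept, and fewer than $m'$ opponents do.

Place these languages in separate columns as in Lemma 4, without markers. The result is a class of computable languages in $\mathbf{Team}^m_n\setminus\mathbf{Team}^{m'}_{n'}$.

*Let $\rho\ge3/5$.* By copying, we may assume that $m'/n'$ is in lowest terms. Since $m\le3r$, the defender wins $G(m,r;m',r')$ by Lemma 1(a)–(c).

Replace "a lock that covers $L$" by "a pair $(\sigma,S)$ such that $\sigma$ stabilizes the machines of $S$ on $L$". This property is decidable in the limit from a text. The root, the voting machine and (V) then carry over to arbitrary classes.

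Let $m'$ machines output the list that Lemma 2 computes from the root grammars. Let the other $n'-m'$ machines be voting machines. At least $r$ root grammars are right. If fewer than $r$ are wrong, Lemma 2(c) gives $m'$ successes. Otherwise (V) and Lemma 2(a) give $(n'-m')+r'=m'$ successes. ∎
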